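# Coordinated Randomness Removes the Amplification of Corruption in Heterogeneous Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous multi-agent bandits, $L$ agents share observations, and each can pull only a subset of the $K$ arms. The known regret bound under an adversarial corruption budget $C$ multiplies $C$ by $L/L_{\min}$, where $L_{\min}$ is the smallest number of agents that share an arm. It comes from an algorithm in which each agent randomizes on its own. We ask whether it matters that agents randomize individually rather than jointly, and show that it can matter by a polynomial factor.

Suppose the gaps are at least $\Delta$ and each arm-set is held by at least order $\log(KL\log T)/\Delta^2$ agents. We give a coordinated algorithm that keeps the cooperative logarithmic regret and multiplies $C$ by an absolute constant, however the arm-sets overlap. We then construct systems of polynomial size on which every individually randomized algorithm with comparable uncorrupted regret multiplies $C$ by $L^{\Omega(1)}$. On these systems, our requirement on the number of agents per arm-set is sharp up to a constant factor. Against an oblivious adversary, no such requirement is needed.

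## 1 Introduction

In cooperative multi-agent multi-armed bandits (MA2B), agents pool their observations so that each arm is explored once for the whole team. In the heterogeneous version, each agent has its own set of arms. Pooling becomes a risk when rewards can be corrupted, because one agent then acts on rewards that were falsified at another.

Ghaffari, Wang, Zuo and Hajiesmaili (2024) introduced this problem. Their example is a recommender system whose operators work in jurisdictions with different catalogues and face fake reviews. For their algorithm DRAA, they state a regret bound of $O((L/L_{\min})C)+\tilde O(K\log T/\Delta_{\min})$. Isolated agents pay only $O(C)$ for corruption, but each must explore all of its own arms.

The same authors remark that robustness makes each agent use individual randomness, which leaves the agents' actions uncoordinated. We take up the question behind that remark:

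> *Does a team lose anything by randomizing individually rather than jointly?*

One might expect not. Rewards do not interact, and there are no collisions. The expected regret of a round, and the expected corruption observed in it, depend only on each agent's marginal pull probabilities. Nevertheless, joint randomization can reduce the coefficient of $C$ from a power of $L$ to a constant.

**Technique challenge overview.** An adversary can hide many good arms by corrupting a small core of agents that contains almost all users of each of them. The victims are the few remaining users of each arm, and together they far outnumber the core. Averaging over an arm's users does not help, so a victim has to test the arm itself. A conclusive test takes many samples, however, and the adversary can start corrupting the victim once it sees the first pull.

Call agents with the same arm-set *twins*, as with operators in one jurisdiction. Twins who share a secret can take all the samples in a single round, before the adversary reacts. With independent coins, so many simultaneous pulls are either predictable or extremely unlikely.

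### 1.1 Contributions

**Algorithm design (Section 3).** We propose Coordinated Spot Checks (CSC). The agents exploit a common set of estimates. At secret random times, a random class of twins tests one estimate. A single failed test makes the whole team discard all the estimates.

**Theoretical analyses (Section 4).** Theorem 1 shows that the coefficient of $C$ in the regret of CSC is an absolute constant, and that CSC keeps the cooperative gap-dependent term. Under corruption it pays an extra additive term that is independent of the size of $C$ and grows only as $\log\log T$. Theorem 2 gives a polynomial lower bound on the coefficient for individually randomized algorithms, with any number of twins. The same bound holds for all algorithms when twins are too few.

### 1.2 Related Work

**MAB with corruption.** The model is due to Lykouris et al. (2018), who use sampling at random times to dilute corruption. Gupta et al. (2019) obtained an additive $O(KC)$ term. An $O(C)$ term is achieved by Tsallis-entropy methods (Zimmert and Seldin, 2021; Ito, 2021; Jin et al., 2023) and by BARBAT (Hu and Chen, 2025). Jin and Zhou (2027) combine it with the Lai–Robbins constant for Gaussian rewards. Our Lemma 3 uses a drift argument of the same kind as theirs. Switching to a robust algorithm after a failed consistency test goes back to Bubeck and Slivkins (2012).

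**Corruption in the MA2B setting.** Without corruption, Yang et al. (2022) obtain regret $O(\sum_k\log T/\tilde\Delta_k)$ for heterogeneous agents, where $\tilde\Delta_k$ is the smallest positive local gap of arm $k$. With corruption, Liu et al. (2021), Hu and Chen (2025) and Hu et al. (2025) treat agents with a common arm-set. There, with broadcasts, individual randomization already gives a constant coefficient, so our separation needs heterogeneity. Shi (2026) studies amplification caused by replicating raw samples, and Zuo et al. (2023) design attacks on cooperative algorithms. The closest work is Ghaffari et al. (2024). We know of no published improvement of its coefficient for heterogeneous agents.

**Shared randomness and lower-bound tools.** Bubeck et al. (2020) show that, in adversarial multi-player bandits, an adaptive adversary forces linear regret on players without shared randomness. Their players must avoid collisions, whereas ours do not interact. Our hard systems adapt the use of codes and concentration in the nearly complete Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov (2012). We analyze them with the second-moment method for sparse alternatives (Ingster and Suslina, 2003).

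## 2 Problem Setting

**MA2B model.** There are $L$ agents, $K\ge2$ arms and $T\ge3$ rounds. Agent $\ell$ can pull the arms in a known set $\mathcal K_\ell$, and every arm lies in some $\mathcal K_\ell$. The stochastic rewards $r^t_{k,\ell}\in[0,1]$ are independent, with mean $\mu_k$.

The local gap is $\Delta_{k,\ell}=\max_{k'\in\mathcal K_\ell}\mu_{k'}-\mu_k$. Let $\tilde\Delta_k$ be the smallest positive local gap of arm $k$, or $\infty$ if there is none, and let $\Delta_{\min}=\min_k\tilde\Delta_k$. An instance is *$\varepsilon$-separated* if every agent has a unique best arm and $\Delta_{\min}\ge\varepsilon$.

A *class* is a maximal set of agents with the same arm-set. We write $g\ge1$ for the smallest class size.

**Corruption mechanism.** In round $t$, the adversary sees the stochastic rewards and replaces them by $\tilde r^t_{k,\ell}\in[0,1]$. Each agent then pulls an arm $k^t_\ell$, observes its corrupted reward, and may broadcast. The corruption level, which the agents do not know, is
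$$C=\sum_{t,\ell}c^t_\ell,\qquad c^t_\ell=\max_{k\in\mathcal K_\ell}|\tilde r^t_{k,\ell}-r^t_{k,\ell}|.$$

The adversary has *lag $w$* if, in round $t$, it sees only the actions and broadcasts of rounds up to $t-w$. An *adaptive* adversary has lag 1, and this covers the adversary of Ghaffari et al. An *oblivious* adversary never sees actions or broadcasts, so it has every lag.

**Individual and coordinated randomization.** Let $\mathcal H_t$ be the transcript of all actions, observed rewards and broadcasts through round $t$. An algorithm is *individually randomized* if the $L$ actions of round $t$ are independent given $\mathcal H_{t-1}$.

This holds whenever each agent uses only its own coins, because the coin sequences consistent with a transcript form a product set. DRAA is an example. Its broadcasts are functions of past actions and rewards, so reading them gives the adversary nothing extra.

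A *coordinated* algorithm may also use common coins hidden from the adversary. If the adversary does not read broadcasts, one agent can toss these coins and announce them.

**Regret objective.** We bound
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{\ell=1}^L\Delta_{k^t_\ell,\ell}.$$
The notation $O(\cdot)$ hides only absolute constants. We use one known result as a subroutine.

**Fact 1** (Ito, 2021; Jin et al., 2023; Zimmert and Seldin, 2021, for a unique best arm). *There is a single-agent algorithm, here called* SOLO, *with the following guarantee. Suppose there are at most $K$ arms and every positive gap is at least $\Delta\in(0,1]$, with ties allowed. Then for any given horizon $t\ge2$ and any adaptive adversary, its regret is $O(K\ln t/\Delta+\mathbb E C)$.*

The cited bounds concern regret on the corrupted rewards, which differs from ours by at most $2\mathbb EC$.

## 3 Algorithms

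**Main algorithmic idea.** CSC does not try to correct a corrupted estimate. It only tries to notice that some estimate is wrong. The testers of an estimate are drawn from the agents who depend on it. To stay unnoticed, the adversary must therefore corrupt a constant fraction of all the agents it is misleading.

### 3.1 Algorithmic detail

The inputs are $T$, an integer $w\ge1$ and a resolution $\varepsilon\in(0,1]$. Put
$$R=\frac{KLw\ln T}{\varepsilon},\qquad \lambda=5\ln(2R),\qquad m_\sigma=\Big\lceil\frac{512\lambda}{\sigma^2}\Big\rceil .$$
We require
$$gw\ \ge\ 512\lambda/\varepsilon^2. \tag{1}$$
Time is divided into *blocks* of $w$ rounds. A *slot* is an agent–round pair.

**Tests.** A set of twins *tests arm $k$ at scale $\sigma\in[\varepsilon,1]$* within one block. They choose $m_\sigma$ of their slots uniformly at random, pull $k$ in those slots, and broadcast the rewards. The result of the test is the average observed reward.

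**Fast survey.** Split each class into squads of between $\lceil m_\varepsilon/w\rceil$ and $2\lceil m_\varepsilon/w\rceil$ agents, which (1) allows. In each block, the squads take turns claiming one unclaimed arm from their arm-set, if any remains. Each squad tests its claimed arm $k$ at scale $\varepsilon$, and the result is the estimate $\hat\mu_k$.

An agent whose arms all have estimates pulls the arm $\hat k_\ell$ with the largest estimate, with ties broken by index. All other pulls are arbitrary. The survey ends when every arm has an estimate, which takes at most $K$ blocks.

**Committees.** Let $\hat\Delta_{k,\ell}=\hat\mu_{\hat k_\ell}-\hat\mu_k$. Let $\sigma_{k,\ell}$ be the number in $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ that satisfies
$$\sigma_{k,\ell}\le\max\{\varepsilon,\hat\Delta_{k,\ell}\}<2\sigma_{k,\ell}.$$
The *committee* $(k,\sigma)$ consists of the agents $\ell$ with $k\in\mathcal K_\ell$ and $\sigma_{k,\ell}=\sigma$. It is a union of classes. We discard empty committees and write $\Gamma\le K/\varepsilon$ for the number that remain.

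**Patrol$(W)$.** The patrol starts with an entry check. If $\hat\Delta_{k,\ell}<\varepsilon/2$ for some agent $\ell$ and some $k\in\mathcal K_\ell\setminus\{\hat k_\ell\}$, it raises an alarm at once. Otherwise it does the following in its blocks $s=0,1,\dots$, using fresh common coins.

1. With probability $8\Gamma/(W+s)$, draw a uniform committee $(k,\sigma)$ and a uniform member of it. That member's class tests $k$ at scale $\sigma$.
2. In all other slots, agent $\ell$ pulls $\hat k_\ell$.
3. If the test result differs from $\hat\mu_k$ by more than $\sigma/8$, raise an alarm.

An alarm ends the patrol.

**Slow survey.** Every agent runs SOLO for $\lceil R^7\rceil$ blocks. Before each of these blocks, if an arm is still untested in this survey, an extra block is inserted with probability $R^{-3}$. In an extra block, SOLO is paused and a class holding the next untested arm tests it at scale $\varepsilon$. The results are the new estimates. An arm left untested gets the estimate 0.

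> **Algorithm 1: Coordinated Spot Checks (CSC).** Run these phases in order, stopping at round $T$.
>
> 1. Fast survey.
> 2. Patrol$(8K/\varepsilon)$, until an alarm.
> 3. Slow survey.
> 4. Patrol$(8R^2)$, until an alarm.
> 5. Every agent runs a fresh copy of SOLO with horizon $T$.

Phases 1 and 2 make uncorrupted runs cheap. Phases 3 and 4 repeat them at a slower pace, so an adversary that forces Phase 5 must pay for the lost cooperation.

**Comparison to DRAA.** DRAA spreads the samples of an arm over all of its users and over a whole epoch, and then averages them. CSC concentrates the samples of a test in one class and one block. This lets a small minority of an arm's users refute an estimate that the majority supports.

## 4 Theoretical Results

Write
$$G=\lambda\ln T\sum_k\frac1{\tilde\Delta_k}$$
for the cooperative exploration cost, in which each arm is counted once.

**Theorem 1 (CSC regret upper bound).** *Assume (1), and let the adversary have lag $w$. The following hold for every system of arm-sets.*

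*(a) On every instance,*
$$\mathrm{Reg}(T)=O\Big(\mathbb EC+G+\frac{KLw}{\varepsilon}+\frac{KL(\lambda+\ln T)}{\Delta_{\min}}\Big).$$

*(b) On every $\varepsilon$-separated instance,*
$$\mathrm{Reg}(T)=O\Big(\mathbb EC+G+\frac{K\lambda}{\varepsilon^2}+(K+L)w+\Pr[C>1]\,\frac{KL(w+\lambda)}{\varepsilon}\Big).$$

The proof is in Appendix A. The gaps need not be known, since one can take the smallest $\varepsilon$ that (1) allows. Part (a) shows that the coefficient of $C$ stays constant even if the instance is not separated.

**Remark 1.** Compared with the bound stated for DRAA, part (b) replaces $L/L_{\min}$ by a constant and $K/\Delta_{\min}$ by $\sum_k1/\tilde\Delta_k$. It does not dominate that bound in every regime. It holds in expectation rather than with high probability, it has start-up terms, and a small amount of corruption can trigger its last term. For $w=1$, that term is $O((L/L_{\min})C)$ once $C\ge KL_{\min}\lambda/\varepsilon$.

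For $n=4^d$ and $g\ge1$, Appendix B defines a system $\mathcal S(n,g)$. It has $n$ classes of $g$ agents each, and $n^2\le K\le2n^4$ arms, one of which is common to all agents. Its *base instance* is Bernoulli, with mean $1/2$ on the common arm and $1/2-\Delta$ on the others.

Call an algorithm *efficient* if its uncorrupted regret on the base instance is at most $n^{1/200}K\ln T/\Delta$. This allows a polynomial loss over the cooperative rate.

**Theorem 2 (Lower bound).** *Fix $\Delta\in(0,1/4]$, let $n=4^d$ be large enough, and let $T\ge n^8$. Consider an efficient algorithm on $\mathcal S(n,g)$, and suppose that either*

*(i) the algorithm is individually randomized, with $g$ arbitrary, or*

*(ii) $g\le\ln n/(22\Delta^2)$, with the algorithm arbitrary.*

*Then there are a Bernoulli instance with $\Delta_{\min}\ge\Delta$, a budget $\bar C\ge\sqrt T$, and an adaptive adversary that always has $C\le\bar C$, such that*
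$$\mathrm{Reg}(T)\ge n^{1/25}\,\bar C.$$

The proof is in Appendix B.

**Technical challenges.**

- **Overlapping committees.** Corrupting one agent affects all of its committees for a single price. We therefore cannot charge the adversary arm by arm.
- **Unavoidable leaks.** In the lower bound, some victims do obtain uncorrupted samples of their good arms. These samples must be lost among the chance fluctuations of the other arms.

**Proof sketch.** For Theorem 1, let $U$ be the union of the committees whose estimate is wrong, and let $S$ be the set of corrupted agents. Each such committee $Q$ lies in $U$, so
$$\sum_Q\frac{|Q\setminus S|}{|Q|}\ \ge\ \frac{|U\setminus S|}{|U|}.$$
The left side governs the alarm rate. Either the adversary corrupts half of $U$, or an alarm is likely before the patrol's clock doubles. Integrating over the size of the errors removes any dependence on the gaps.

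For Theorem 2, each victim class has one good arm, hidden among $2n^2$ copies. The adversary corrupts the core throughout. It also corrupts a victim class once that class has pulled its good arm or is expected to. The leaked samples can stand out among the copies only if their likelihood ratio has a second moment polynomial in $n$. Under individual randomization this moment is bounded by a constant. Under coordination it is at most $e^{22g\Delta^2}$.

### 4.1 Special cases and the separation

Taking $w=1$ covers the adversary of Ghaffari et al. In this case (1) gives $\lambda/\varepsilon^2\le L$.

**Corollary 1 (Adaptive adversary).** *Let $w=1$ and $g\ge512\lambda/\varepsilon^2$. On every $\varepsilon$-separated instance, CSC has regret $O(\mathbb EC+G+KL\lambda/\varepsilon)$. Without corruption, its regret is $O(G+K\lambda/\varepsilon^2+L)$.*

Against an oblivious adversary, consecutive rounds can replace twins. Take $\varepsilon=(\ln T)^{-1/4}$ and the least $w$ with $w\ge512\lambda/\varepsilon^2$.

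**Corollary 2 (Oblivious adversary).** *Fix any system of arm-sets and any instance with unique local best arms. Uniformly over oblivious adversaries, as $T\to\infty$,*
$$\mathrm{Reg}(T)=O\Big(\mathbb EC+\ln(KL\ln T)\ln T\sum_k\frac1{\tilde\Delta_k}\Big)+o(\ln T).$$

Say that an algorithm on $\mathcal S(n,g)$ has *coefficient $\alpha$* if $\mathrm{Reg}(T)\le\alpha\,\mathbb EC+\sqrt T$ on all instances with $\Delta_{\min}\ge\Delta$.

**Corollary 3 (Separation).** *Fix $\Delta\in(0,1/4]$, let $n$ be large, and let $n^{14}\le T\le e^n$. The best coefficient of an efficient algorithm on $\mathcal S(n,g)$ is as follows.*

| Adversary | Randomization | $g\le\frac{\ln n}{22\Delta^2}$ | $\frac{2^{15}\ln n}{\Delta^2}\le g\le n$ |
|---|---|---|---|
| adaptive | individual | $\ge n^{1/25}-1$ | $\ge n^{1/25}-1$ |
| adaptive | coordinated | $\ge n^{1/25}-1$ | $O(1)$ |
| oblivious | coordinated | $O(1)$ | $O(1)$ |

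*Proof.* The lower bounds follow from Theorem 2, since $\bar C\ge\sqrt T$.

For the upper bounds, run CSC with $\varepsilon=\Delta$. Take $w=1$ in the adaptive case and $w=\lceil2^{15}\ln n/\Delta^2\rceil$ in the oblivious case. Since $KL\ln T\le2n^7$, we have $\lambda\le36\ln n$ for large $n$, so (1) holds. Theorem 1(b) shows that CSC is efficient. In Theorem 1(a), the terms other than $\mathbb EC$ are at most $n^6\ln^2T$ times a constant depending on $\Delta$. This is below $\sqrt T$. ∎

## 5 Conclusion

Individual randomization can cost a heterogeneous team a polynomial factor in its sensitivity to corruption. Coordination removes this factor when some group of twins can finish a conclusive test before the adversary reacts. On our hard systems, this takes $\Theta(\log n/\Delta^2)$ twins against an adaptive adversary.

We have not optimized the exponent $1/25$. We also do not know how far the additive term of order $KL$, which CSC pays under corruption, can be reduced.

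## Appendix A: Proof for Theorem 1

We let the last block, and any survey or run of SOLO in progress at round $T$, finish without further corruption. This can only increase the regret.

The lag is used through one observation:

> (★) Given everything before a block, the block's stochastic and corrupted rewards are independent of the fresh common coins used for that block.

This holds because, during the block, the adversary sees only actions and broadcasts from earlier blocks.

Consider a test of arm $k$ at scale $\sigma$.

- It is *unlucky* if the average stochastic reward in its slots differs from $\mu_k$ by more than $\sigma/32$. By Hoeffding's inequality, this has conditional probability at most $q:=2e^{-\lambda}=1/(16R^5)$.
- It is *hit* if the sum of $c^t_\ell$ over its slots exceeds 1.

Since $1/m_\sigma\le\sigma/32$, a test that is neither unlucky nor hit returns $\mu_k$ to within $\sigma/16$.

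Let $\delta_k=|\hat\mu_k-\mu_k|$. The estimates are *accurate* if $\delta_k\le\varepsilon/16$ for all $k$. A committee $(k,\sigma)$ is *misled* if $\delta_k\ge\sigma/4$. Accurate estimates leave no committee misled.

Let $f_\ell$ be the largest $\delta_k$ over the misled committees $(k,\sigma)$ that contain $\ell$, or 0 if there are none. Put $\Phi=\sum_\ell f_\ell\le L$.

### A.1 Key Lemmas

In Lemmas 1–3, we condition on the history at the start of a patrol and assume that it passes the entry check. A patrol that fails this check has no regret.

**Lemma 1.** *For every agent $\ell$ and every $k\in\mathcal K_\ell$,*
$$\Delta_{\hat k_\ell,\ell}\le2f_\ell\qquad\text{and}\qquad\Delta_{k,\ell}\le2f_\ell+3\sigma_{k,\ell}.$$

*Proof.* Every $k\in\mathcal K_\ell$ satisfies $\delta_k\le\max\{f_\ell,\sigma_{k,\ell}/4\}$ and $\sigma_{k,\ell}/4\le\hat\Delta_{k,\ell}+\varepsilon/4$. Hence every mean in $\mathcal K_\ell$ is at most $\hat\mu_{\hat k_\ell}+\max\{f_\ell,\varepsilon/4\}$, and so
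$$\Delta_{k,\ell}\le\max\{f_\ell,\varepsilon/4\}+\hat\Delta_{k,\ell}+\max\{f_\ell,\sigma_{k,\ell}/4\}.$$
The second claim follows from $\hat\Delta_{k,\ell}<2\sigma_{k,\ell}$ and $\varepsilon\le\sigma_{k,\ell}$.

If $f_\ell>0$, then $f_\ell\ge\varepsilon/4$. The first claim is then the display for $k=\hat k_\ell$, whose scale is $\varepsilon$.

If $f_\ell=0$, take any $k\ne\hat k_\ell$. The entry check gives $\varepsilon\le\sigma_{k,\ell}\le2\hat\Delta_{k,\ell}$. Therefore
$$\mu_{\hat k_\ell}-\mu_k\ge\hat\Delta_{k,\ell}-\varepsilon/4-\sigma_{k,\ell}/4\ge0,$$
and $\hat k_\ell$ is optimal. ∎

Fix a block. Let $\bar c_\ell$ be the average corruption over the slots of $\ell$'s class in that block. The block's total corruption is then $w\sum_\ell\bar c_\ell$. Call the block *heavy* if this total is at least $w\Phi/32$, and *light* otherwise.

A member $\ell$ of a misled committee $Q=(k,\sigma)$ is *clear* for $Q$ if $\bar c_\ell<\delta_k/16$. Let $\pi_Q$ be the fraction of the members of $Q$ that are clear for it.

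**Lemma 2.** *In a light block, $\sum_{Q\text{ misled}}\pi_Q\ge1/2$.*

*Proof.* Suppose the sum is below $1/2$. For $u>0$, the set $U_u=\{\ell:f_\ell\ge u\}$ is the union of the misled committees $(k,\sigma)$ with $\delta_k\ge u$.

An agent in $U_u$ with $16\bar c_\ell<u$ is clear for one of these committees. Each of them has at most $|U_u|$ members. So there are at most $|U_u|\sum_Q\pi_Q\le|U_u|/2$ such agents, and
$$|\{\ell:16\bar c_\ell\ge u\}|\ \ge\ |U_u|/2.$$
Integrating over $u>0$ gives $16\sum_\ell\bar c_\ell\ge\Phi/2$. The block is therefore heavy. ∎

**Lemma 3.** *If no committee is misled, the expected regret of* Patrol$(W)$ *is $O(G)$. Otherwise it is at most $17wLW+1632\,\mathbb EC'$, where $C'$ is the corruption during the patrol.*

*Proof.* **Case 1: no committee is misled.** By Lemma 1, only tests cause regret, and a test by committee $(k,\sigma)$ costs at most $3\sigma m_\sigma=O(\lambda/\sigma)$. It costs nothing unless some member has a positive gap for $k$, which forces $3\sigma\ge\tilde\Delta_k$.

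The expected number of tests by each committee is at most
$$\sum_{s<T}\frac8{W+s}\le16\ln T. \tag{2}$$
Summing over the dyadic scales $\sigma\ge\tilde\Delta_k/3$, and then over $k$, gives $O(G)$.

**Case 2: some committee is misled.** That committee contains a whole class, so $\Phi\ge g\varepsilon/4$. By (1), every scale satisfies
$$\sigma m_\sigma\le512\lambda/\varepsilon+1\le\tfrac54gw\varepsilon\le5w\Phi.$$
By Lemma 1, a block therefore costs at most $2w\Phi+15w\Phi=17w\Phi$.

Next we bound the alarm probability from below. Call a test by a misled committee $(k,\sigma)$ *useful* if the average corruption in its slots is at most $\delta_k/4$. A useful test that is not unlucky raises an alarm, because its result differs from $\hat\mu_k$ by at least
$$\tfrac34\delta_k-\tfrac{\sigma}{32}\ \ge\ \tfrac{5\sigma}{32}\ >\ \tfrac\sigma8 .$$

Condition on the past and on all stochastic and corrupted rewards of block $s$. By (★), each committee is still drawn with probability $8/(W+s)$, and the member and the slots are still uniform. If the drawn member is clear, Markov's inequality shows that the test is useful with probability at least $3/4$. By Lemma 2, a light block thus contains a useful test with probability at least $3/(W+s)$.

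Now condition on the past alone and subtract the probability of an unlucky test. Since $8\Gamma q\le1$,
$$(W+s)\Pr[\text{alarm in block }s]\ \ge\ 3\Pr[\text{light}]-8\Gamma q\ \ge\ 2-3\Pr[\text{heavy}].$$

Let $X_s=W+s$ if the patrol reaches block $s$, and $X_s=0$ otherwise. While the patrol runs,
$$\mathbb E[X_{s+1}-X_s\mid\text{past}]\le1-(W+s)\Pr[\text{alarm in block }s]\le-1+3\Pr[\text{heavy}].$$
Let $N$ be the number of blocks in the patrol and $N_{\rm heavy}$ the number of heavy ones. Summing over $s$ gives $\mathbb EN\le W+3\,\mathbb EN_{\rm heavy}$.

By definition, $w\Phi N_{\rm heavy}\le32C'$. The expected regret is therefore at most
$$17w\Phi\,\mathbb EN\le17wLW+1632\,\mathbb EC'.\qquad∎$$

**Lemma 4.**

*(i) On an $\varepsilon$-separated instance, a patrol with accurate estimates raises an alarm only if one of its tests is unlucky or hit.*

*(ii)* Patrol$(W)$ *contains an unlucky test with probability at most $R^{-4}$. It contains a hit test with probability at most $8R\,\mathbb EC/W$.*

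*(iii) The probability that the slow survey is run and returns inaccurate estimates is at most $(2+\mathbb EC)R^{-3}$.*

*Proof.* (i) Each $\hat k_\ell$ is the true local best arm, and every other estimated gap is at least $7\varepsilon/8$. So the entry check passes. A test that is neither unlucky nor hit is within $\sigma/16+\varepsilon/16\le\sigma/8$ of $\hat\mu_k$.

(ii) By (2), the expected number of tests is at most $16\Gamma\ln T\le16R$. Multiplying by $q$ gives the first bound. By (★), the expected total corruption in blocks that contain a test is at most $8R\,\mathbb EC/W$. Markov's inequality gives the second bound.

(iii) The number of tosses needed to obtain $K$ extra blocks has mean $KR^3\le R^4$. So some arm is left untested with probability at most $R^{-3}$. Some test is unlucky with probability at most $Kq\le R^{-3}$. Each block is an extra block with conditional probability at most $R^{-3}$. As in (ii), some test is therefore hit with probability at most $R^{-3}\,\mathbb EC$. If none of these events occurs, the estimates are accurate. ∎

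### A.2 Main Proof for Theorem 1

Let $p_1$ be the probability that the fast survey is inaccurate. Let $p_3$ and $p_5$ be the probabilities of reaching Phases 3 and 5.

**Phase 1.** Each of the $K$ tests occupies a squad for at most $2(m_\varepsilon+w)$ slots. When a squad first finds no arm to claim, all of its arms have estimates by the end of that block. So each agent has at most one block in which it is neither in a testing squad nor pulling $\hat k_\ell$.

On an $\varepsilon$-separated instance with accurate estimates, $\hat k_\ell$ is optimal. The expected regret of this phase is then at most
$$2K(m_\varepsilon+w)+Lw+p_1KLw.$$
On any instance it is at most $KLw$.

**Phase 2.** A committee can be misled only if the survey was inaccurate. By Lemma 3, the regret is $O(G+\mathbb EC+p_1KLw/\varepsilon)$.

**Phase 3.** Apply Fact 1 to each agent, given the history at the start of the phase. The other agents and the extra blocks count as part of that agent's adversary. The horizon satisfies $\ln(w\lceil R^7\rceil)=O(\lambda)$, and there are at most $K$ extra blocks. The regret is
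$$O\big(\mathbb EC+p_3KL(w+\lambda/\Delta_{\min})\big).$$

**Phase 4.** Here $17wLW\le136R^3$. By Lemmas 3 and 4(iii), the regret is $O(G+\mathbb EC+1)$.

**Phase 5.** By Fact 1, the regret is $O(\mathbb EC+p_5KL\ln T/\Delta_{\min})$.

Adding these bounds with $p_1,p_3,p_5\le1$ proves (a).

For (b), note that no test is hit when $C\le1$. Lemma 4(i) and (ii) then give
$$p_1,\ p_3\ \le\ \Pr[C>1]+Kq+R^{-4}\ \le\ \Pr[C>1]+2R^{-4}.$$
Since $KL(w+\lambda)/\varepsilon=O(R^2)$, the term $2R^{-4}$ contributes $O(1)$ to the regret.

Phase 5 is reached only if the slow survey is inaccurate or Phase 4 contains an unlucky or hit test. By Lemma 4,
$$p_5\le\frac{2+\mathbb EC}{R^3}+\frac1{R^4}+\frac{\mathbb EC}{R}\le\frac{3+2\,\mathbb EC}{R}.$$
Because $\Delta_{\min}\ge\varepsilon$, we have $KL\ln T/\Delta_{\min}\le R$. So Phase 5 costs $O(1+\mathbb EC)$. Adding the five phases proves (b). ∎

## Appendix B: Proof for Theorem 2

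**The system $\mathcal S(n,g)$.** Let $V\subseteq\mathbb F_2^d$ be a maximal linear code whose nonzero words all have weight at least $d/4$. By maximality, every vector is within distance $d/4$ of $V$. Hoeffding's inequality then gives the Gilbert–Varshamov bound
$$D:=|V|\ge e^{d/8}.$$
For a $d$-element set $I\subseteq[2d]$, let $V_I\subseteq\mathbb F_2^{2d}$ be a copy of $V$ supported on the coordinates in $I$.

There is one class of $g$ agents for each $x\in\mathbb F_2^{2d}$, so $n=4^d$ and $L=ng$. Put $M=2n^2$. Besides the common arm, there is an arm $(I,Y,j)$ for every $I$, every coset $Y$ of $V_I$, and every $j\in[M]$. This arm is available to exactly the classes in $Y$. Thus $n^2\le K\le2n^4$. Distinct classes have distinct arm-sets, because $\bigcap_IV_I=\{0\}$.

A *link* $a=(x,I,j)$ is a class $x$ together with its arm $(I,x+V_I,j)$. A *pull of $a$* is a pull of that arm by an agent of that class. There are $(K-1)D$ links.

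**A quiet window.** Let $\mathbb P$ and $\mathbb E$ refer to the uncorrupted base instance, and put $b=n^{1/200}$. By efficiency, the expected total number of pulls of links is at most $bK\ln T/\Delta^2$.

Consider the windows $(t,nt]$ with $t=\lceil\sqrt T\rceil n^i$ and $i\ge0$. Since $T\ge n^8$, at least $\ln T/(4\ln n)$ of them lie within the horizon. Fix the one with the fewest expected pulls of links, and let $N_a$ count the pulls of $a$ in it. Then
$$\frac1{(K-1)D}\sum_a\mathbb EN_a\ \le\ \frac{8b\ln n}{\Delta^2D}\ \le\ \frac{\zeta^2}4,\qquad\text{where }\ \zeta:=\frac{\sqrt{32b\ln n}}{\Delta}\,e^{-d/16}. \tag{3}$$
Note that $\zeta\ge e^{-d/16}\ge1/n$, and that $\zeta\to0$ as $d\to\infty$.

**Open links.** The algorithm determines the conditional laws of its actions and broadcasts given the transcript so far. These laws do not depend on the instance or the adversary. In case (ii) we may omit broadcasts from the transcript, so the adversary need not read them.

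For a round $s$ in the window, let
$$\Lambda_a(s)=\sum_{t<u\le s}\mathbb E[\text{number of pulls of }a\text{ in round }u\mid\mathcal H_{u-1}].$$
The link $a$ is *open* in round $s$ if it has not been pulled earlier in the window and $\Lambda_a(s)\le1$. This is determined by $\mathcal H_{s-1}$.

Let $B_a$ be the event that $N_a\ge1$ or $\Lambda_a(nt)>1$. Outside $B_a$, the link is open throughout the window and is never pulled in it. Since $\mathbb E\Lambda_a(nt)=\mathbb EN_a$,
$$\mathbb P(B_a)\le2\,\mathbb EN_a. \tag{4}$$

For a set $F$ of links, define a law $\mathbb Q_F$ of $\mathcal H_{nt}$ as follows. Pulls of open links of $F$ in the window return Bernoulli$(1/2+\Delta)$ rewards. All other pulls behave as under $\mathbb P$. The density $Z_F=d\mathbb Q_F/d\mathbb P$ is the product of the one-sample likelihood ratios over the former pulls.

### B.1 Key Lemmas

The next lemma is the only place where conditions (i) and (ii) are used.

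**Lemma 5.** *Under either condition, $\mathbb E[Z_FZ_{F'}]\le n^{|F\cap F'|}$ for all sets of links $F$ and $F'$.*

*Proof.* Under $\mathbb P$, a one-sample likelihood ratio has mean 1 and second moment $1+\chi$, where
$$\chi=\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2\le\ln n.$$
Let $\Pi_s$ be the product of the factors of $Z_FZ_{F'}$ through round $s$. Let $J_s$ be the number of pulls of open links of $F\cap F'$ in round $s$. Given $\mathcal H_{s-1}$ and the actions of round $s$, the rewards are independent. So $\Pi_s/\Pi_{s-1}$ has conditional mean $(1+\chi)^{J_s}$.

*Case (i).* Given $\mathcal H_{s-1}$, the count $J_s$ is a sum of independent indicators, one for each agent. Writing $\bar J_s=\mathbb E[J_s\mid\mathcal H_{s-1}]$, we get
$$\mathbb E[(1+\chi)^{J_s}\mid\mathcal H_{s-1}]\le e^{\chi\bar J_s}.$$
Hence $\Pi_s\exp(-\chi\sum_{u\le s}\bar J_u)$ is a supermartingale. A link is open only while $\Lambda_a\le1$, so $\sum_u\bar J_u\le|F\cap F'|$ on every path. Therefore $\mathbb E\,\Pi_{nt}\le e^{\chi|F\cap F'|}\le n^{|F\cap F'|}$.

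*Case (ii).* The process $\Pi_s(1+\chi)^{-\sum_{u\le s}J_u}$ is a martingale. A link is pulled while open in at most one round, so $\sum_uJ_u\le g|F\cap F'|$. Therefore $\mathbb E\,\Pi_{nt}\le e^{\chi g|F\cap F'|}\le n^{|F\cap F'|}$. ∎

For a center $z\in\mathbb F_2^{2d}$ and indices $j_I\in[M]$, one for each $I$, define the *planted links*
$$a_I=(z+\mathbf 1_I,\ I,\ j_I),\qquad F=\{a_I:|I|=d\}.$$

**Lemma 6.** *For some choice of $z$ and $(j_I)$, with $\mathbb Q_F$-probability at least $1/2$, the event $B_{a_I}$ occurs for at most a $2\zeta$ fraction of the sets $I$.*

*Proof.* Choose $z$ and all the $j_I$ independently and uniformly. Fix $I$, and condition on $z$ and $j_I$, which determines $a=a_I$.

Outside $B_a$, the link $a$ is not pulled in the window, so $Z_F=Z_{F\setminus\{a\}}$ there. Hence $\mathbb Q_F(B_a)=\mathbb Q_{F\setminus\{a\}}(B_a)$.

Let $\bar Z$ be the average of $Z_{F\setminus\{a\}}$ over the remaining indices. There are fewer than $n$ of them, and two independent draws of one index agree with probability $1/M$. By Lemma 5,
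$$\mathbb E\bar Z^2\le(1+n/M)^n\le2.$$
By Cauchy–Schwarz and (4), the average of $\mathbb Q_F(B_a)$ over the remaining indices is
$$\mathbb E[\bar Z\,\mathbf 1_{B_a}]\le\sqrt{2\,\mathbb P(B_a)}\le2\sqrt{\mathbb EN_a}.$$

When $I$, $z$ and $j_I$ are uniform, $a_I$ is uniform over all links. By Jensen's inequality and (3), the overall average of $\mathbb Q_F(B_{a_I})$ is at most $\zeta$. Fix $z$ and $(j_I)$ for which the average over $I$ is at most $\zeta$, and apply Markov's inequality. ∎

### B.2 Main Proof for Theorem 2

**The instance.** Take $z$ and $F$ from Lemma 6. Starting from the base instance, raise the mean of the arm of each planted link to $1/2+\Delta$, and call these arms *good*. All positive gaps are $\Delta$ or $2\Delta$.

The *core* consists of the classes within Hamming distance $3d/4$ of $z$. By Hoeffding's inequality, it has at most $e^{-d/16}n\le\zeta n$ classes. The *victims* are the classes $z+\mathbf 1_I$, which lie at distance $d$ from $z$. There are $\binom{2d}d\ge n/(2d+1)$ of them.

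The good arm of $a_I$ is available to the classes $z+\mathbf 1_I+v$ with $v\in V_I$. For $v\ne0$, such a class is at distance $d-|v|\le3d/4$ from $z$, so it lies in the core. Thus each victim has exactly one good arm, and no other class outside the core has any.

**The adversary.** To *mask* an agent in a round, the adversary replaces its rewards on the good arms by fresh Bernoulli$(1/2-\Delta)$ values. This costs at most 1. The adversary masks:

- every agent in rounds $1,\dots,t$;
- the core throughout the window $(t,nt]$;
- the victim $z+\mathbf 1_I$ in each round of the window in which $a_I$ is not open.

It does nothing after round $nt$. The transcript $\mathcal H_{nt}$ then has law $\mathbb Q_F$.

**Corruption.** On the event of Lemma 6, at most $3\zeta n$ classes are ever masked in the window. The total corruption is then at most
$$Lt+3\zeta Lnt\ \le\ 4\zeta Lnt\ =:\ \bar C.$$
We have $\bar C\ge t\ge\sqrt T$. Modify the adversary so that it stops for good if the next round would take its total above $\bar C$. This does not change the run on the event of Lemma 6.

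**Regret.** On the same event, at least a $1-2\zeta$ fraction of the victims never pull their only good arm in the window. Each of their agents loses at least $\Delta$ per round. For large $d$,
$$\mathrm{Reg}(T)\ \ge\ \frac12\cdot\Delta\,(n-1)t\cdot g\,\frac{(1-2\zeta)\,n}{2d+1}\ \ge\ \frac{\Delta Lnt}{4(2d+1)}.$$
Dividing by $\bar C$ gives
$$\frac{\mathrm{Reg}(T)}{\bar C}\ \ge\ \frac{\Delta^2e^{d/16}}{16(2d+1)\sqrt{32b\ln n}}\ =\ n^{\frac1{16\ln4}-\frac1{400}-o(1)}.$$
Since $\frac1{16\ln4}-\frac1{400}>0.042>\frac1{25}$, the ratio exceeds $n^{1/25}$ for all large $n$. ∎
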